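# A SHORT PROOF OF AN ERROR BOUND FOR APPROXIMATING THE MINIMUM COST BY SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the algorithm of Zheng and Calvin for estimating the smallest mean cost among a fixed number of simulated systems, with distinct means and finite variances. We give a short proof of their error bound, using only the strong law of large numbers and Kolmogorov's inequality. We assume that the algorithm is well defined and that the output distribution of the best system has no atoms. Both conditions hold for continuous outputs. The second is absent from the original statement, and we show that it is necessary. Under these conditions the logarithmic factor in the bound can be replaced by any sequence tending to infinity.

## 1 INTRODUCTION

Suppose that there are $\nu\ge2$ systems whose costs can be learned only by simulation. System $i$ produces i.i.d. observations $Y_{i,1},Y_{i,2},\ldots$ with mean $\mu_i$ and finite variance $\sigma_i^2$. The means are distinct, and are labeled so that $\mu_1<\mu_2<\cdots<\mu_\nu$. The task is to estimate $\mu_1$ without knowing the labels. The number $\nu$ is fixed throughout.

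After $n$ observations in total, let $n_i$ be the number taken from system $i$. Let $\mu_{n,i}$ and $\sigma_{n,i}^2$ be their sample mean and sample variance, the latter with divisor $n_i-1$. The *leader* $i_n^*$ is the first index with the smallest sample mean. Its sample mean is the estimate of $\mu_1$, and the error is

$$\Delta_n=\mu_{n,i_n^*}-\mu_1 .$$

Spending the whole budget on system 1 would give an error of order $\sigma_1/\sqrt n$. Zheng and Calvin (2019) proposed an adaptive algorithm. Their main theorem bounds its error, with probability tending to one, by a quantity asymptotic to $\sigma_1\sqrt{2\log(n\nu)/n}$.

The idea of our proof is that the sample mean and variance of each system converge as its run length grows, and so are bounded however the budget is allocated. Given these bounds, two deterministic comparisons show that nearly all observations go to one system. A maximal inequality for that system finishes the proof.

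The printed theorem needs one qualification. It is meaningful only if the algorithm is well defined, that is, never meets the expression $0/0$. For a well-defined algorithm, we show that the theorem is true if and only if the distribution of $Y_{1,1}$ has no atoms. We thus prove it in every case in which it is meaningful and true. Section 6 gives a counterexample in the remaining case, and a change of initialization that allows atoms when all variances are positive.

## 2 BACKGROUND

The only earlier argument for the theorem that we know is that of Zheng and Calvin (2019). It applies a normal approximation to every system at its random sample size. The approximation is justified by a random-index central limit theorem (Billingsley 1968, Theorem 17.1), together with the limits $n_i/\log(n\nu)\to2\sigma_i^2/(\mu_i-\mu_1)^2$ for $i>1$. Those limits are read off from an approximate equality, without a proof that every $n_i$ diverges. The argument is also confined to times at which the leader is about to be simulated.

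The proof below needs no normal approximation, no exact allocation rates and no restriction on the times. It also does not use the original assumptions of $2+\varepsilon$ moments and independence between systems.

The closest work in method is that of Cowan and Katehakis (2015), who analyze bandit index policies along sample paths using the strong law. Fan and Glynn (2022) adapt that approach to upper confidence bound policies. In those policies the index of a system depends only on the time and on its own data, whereas here it also depends on the leader. Ryzhov (2016) derives sampling rates for expected improvement methods in ranking and selection.

Both comparisons in our proof are adaptations of known devices. The first examines a heavily sampled system at a moment when it is selected, as in Carpentier et al. (2015) and Luong et al. (2026, Lemma A.1). The second is the usual counting argument for confidence bound policies (Auer et al. 2002). The harm that a poor initial variance estimate can do is known for other procedures (Wu and Zhou 2018).

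## 3 THE ALGORITHM

Write

$$\lambda_n=\sqrt{2\log(n\nu)},\qquad w_{n,i}=\frac{\sigma_{n,i}}{\sqrt{n_i}},\qquad d_{n,i}=\mu_{n,i}-\mu_{n,i_n^*}\ge0 .$$

The gap and the indices of Zheng and Calvin are

$$g_n=\lambda_n w_{n,i_n^*},\qquad \rho_i^n=\left(\frac{w_{n,i}}{d_{n,i}+g_n}\right)^2 .$$

Their algorithm proceeds as follows.

1. Observe each system twice, and set $n=2\nu$.
2. Select the first $k$ that maximizes $\rho_k^n$.
3. Observe system $k$ once more, increase $n_k$ and $n$ by one, update the estimates and the leader, and go to step 2.

The budget determines only when to stop, so we let the algorithm run indefinitely.

If the leader has sample variance zero, its index is $0/0$. We call the algorithm *well defined* if, with probability one, this never happens. This is automatic when no output distribution has atoms. For a well-defined algorithm, $g_n>0$ and

$$\rho_{i_n^*}^n=\lambda_n^{-2}.\tag{1}$$

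Call system $i$ *active* if $Y_{i,1}\ne Y_{i,2}$. The sample variance of an active system is always positive. An inactive system has index $0$, so by (1) it is never selected, and its sample variance stays zero. Hence the leader and the selected system are always active. With continuous outputs, all systems are almost surely active.

**Lemma 1** Suppose that the algorithm is well defined, and let $m$ be the smallest active index. With probability one, $i_n^*=m$ for all large $n$, and $n-n_m=O(\log n)$.

*Proof.* By the strong law, the sample mean and variance of $Y_{i,1},\ldots,Y_{i,r}$ converge almost surely to $\mu_i$ and $\sigma_i^2$ as $r\to\infty$. Also, almost surely every active system has $\sigma_i>0$. Fix a sample path with these properties on which $0/0$ never occurs.

A convergent sequence is bounded, and a positive sequence with a positive limit is bounded away from zero. So there are constants $a,A>0$, depending on the path, such that

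$$a\le\sigma_{n,i}\le A,\qquad d_{n,i}\le A\qquad\text{for all $n$ and all active $i$.}$$

*Every active system is selected infinitely often.* Let $k$ be selected at time $n$, and let $i$ be active. From $\rho_i^n\le\rho_k^n\le(w_{n,k}/g_n)^2$ we obtain

$$w_{n,i}\le w_{n,k}\left(1+\frac{d_{n,i}}{g_n}\right).\tag{2}$$

The largest sample size is unbounded, so at infinitely many times the selected system has the largest sample size. At those times $n_k\ge n/\nu$, and so $w_{n,k}\le A\sqrt{\nu/n}$. Moreover $g_n\ge a\lambda_n/\sqrt n$, because the leader has at most $n$ observations. Along those times, (2) gives

$$\frac{a}{\sqrt{n_i}}\le A\sqrt\nu\left(\frac1{\sqrt n}+\frac{A}{a\lambda_n}\right)\to0 .$$

Since $n_i$ is nondecreasing in $n$, it tends to infinity.

*Systems other than $m$ are selected rarely.* We now know that $\mu_{n,i}\to\mu_i$ for every active $i$. Hence there are $\delta>0$ and $n_0\ge2\nu$ such that, for $n\ge n_0$, the leader is $m$ and $d_{n,k}\ge\delta$ for every active $k\ne m$. If such a $k$ is selected at a time $n\ge n_0$, then (1) gives

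$$\lambda_n^{-2}\le\rho_k^n\le\frac{A^2}{n_k\delta^2},\qquad\text{so}\qquad n_k\le\frac{A^2\lambda_n^2}{\delta^2}.$$

Apply this at the last selection of $k$ before time $n$, if there is one from time $n_0$ on. As $\lambda_n$ is increasing, we find that

$$n_k\le\max\left\{n_0,\ 1+A^2\lambda_n^2/\delta^2\right\}\qquad\text{for all } n\ge n_0 .$$

This also holds for inactive $k$, where $n_k=2$. Summing over $k\ne m$ completes the proof. ∎

## 4 MAIN RESULT

Let

$$\mathscr H=\sum_{i=2}^\nu\frac{\sigma_i^2}{(\mu_i-\mu_1)^2}.$$

Theorem 1 of Zheng and Calvin (2019) is the assertion that

$$\lim_{n\to\infty}P\left(|\Delta_n|\le\frac{\sigma_1}{\sqrt n}\,\frac{\sqrt{2\log(n\nu)}}{\sqrt{1-2\mathscr H\log(n\nu)/n}}\right)=1.\tag{3}$$

The bound in (3) is defined for all large $n$.

**Theorem 1** Consider $\nu$ systems with distinct means and finite variances, and suppose that the algorithm is well defined.

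(a) If the distribution of $Y_{1,1}$ has no atoms, then for every deterministic sequence $\gamma_n\to\infty$,

$$\lim_{n\to\infty}P\left(|\Delta_n|\le\frac{\sigma_1}{\sqrt n}\,\gamma_n\right)=1 .$$

In particular, (3) holds.

(b) If the distribution of $Y_{1,1}$ has an atom, then (3) is false.

*Proof.* (a) Here $\sigma_1>0$, and system 1 is almost surely active. By Lemma 1, the event $G_n=\{i_n^*=1,\ n_1\ge n/2\}$ has probability tending to one. Put $S_r=\sum_{j=1}^r(Y_{1,j}-\mu_1)$. On $G_n$,

$$|\Delta_n|=\frac{|S_{n_1}|}{n_1}\le\frac2n\max_{r\le n}|S_r| .$$

Kolmogorov's inequality (Durrett 2019, Section 2.5) states that $P(\max_{r\le n}|S_r|\ge x)\le n\sigma_1^2/x^2$ for $x>0$. With $x=\sigma_1\gamma_n\sqrt n/2$, it yields

$$P\left(|\Delta_n|>\frac{\sigma_1}{\sqrt n}\,\gamma_n\right)\le P(G_n^c)+\frac4{\gamma_n^2}\to0 .$$

For (3), take $\gamma_n=\lambda_n/\sqrt{1-\mathscr H\lambda_n^2/n}$.

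(b) The event $\{Y_{1,1}=Y_{1,2}\}$ has probability $p>0$. On it $m>1$, and Lemma 1 gives $\Delta_n\to\mu_m-\mu_1>0$ almost surely. The bound in (3) tends to zero, so the upper limit of the probability in (3) is at most $1-p$. ∎

Zheng and Calvin remark that, for their algorithm, $\gamma_n$ has to grow like $\sqrt{\log(n\nu)}$. Part (a) shows that for fixed $\nu$ it may grow arbitrarily slowly, just as for a single system. The constant $\mathscr H$ only widens the interval, which is why the proof does not need to track it.

Under the hypotheses of (a) there is also an almost sure version. The law of the iterated logarithm (Hartman and Wintner 1941) states that $\limsup_r|S_r|/\sqrt{2r\log\log r}=\sigma_1$ almost surely. Together with Lemma 1, it gives $|\Delta_n|=O(\sqrt{\log\log n/n})$ almost surely. So, with probability one, the inequality in (3) holds for all large $n$. This includes the random times to which the original argument is restricted.

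## 5 CONCENTRATION RATE

Let $\Pi_n=1-n_{i_n^*}/n$ be the fraction of the budget spent away from the current leader. The following is immediate from Lemma 1.

**Corollary 1** For $\nu$ systems with distinct means and finite variances, a well-defined algorithm satisfies $\Pi_n=O(\log n/n)$ almost surely.

Theorem 2 of Zheng and Calvin (2019) takes the means to be the values of a smooth function on a grid. For a fixed grid, it bounds $\Pi_n$ by a positive constant times $(\log(n\nu)/n)^{1/4}$, with probability tending to one. When the grid values are distinct and the algorithm is well defined, Corollary 1 gives this with any positive constant. The implied constant in the corollary depends on the sample path and on the systems, and we make no claim of uniformity in $\nu$.

## 6 OUTPUTS WITH ATOMS

The case in Theorem 1(b) does occur. Take two independent systems. Let $Y_{1,j}$ equal $4$ with probability $1/2$, and otherwise be uniform on $[-6,-4]$. Let $Y_{2,j}$ be uniform on $[1,2]$. Then $\mu_1=-1/2$ and $\mu_2=3/2$. The outputs are bounded and have positive variances, so all the hypotheses stated by Zheng and Calvin hold.

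Almost surely, either both systems are active, or system 2 is active and $Y_{1,1}=Y_{1,2}=4$. In the second case system 1 is never the leader and is never selected. The algorithm is therefore well defined. But the second case has probability $1/4$, and in it $\Delta_n\ge3/2$ for every $n$.

There is a simple remedy when all $\sigma_i>0$. In step 1, observe each system until it has produced two different values. This takes an almost surely finite number of observations, and it changes nothing for outputs without atoms. Afterwards every sample variance is positive, so the algorithm is well defined and every system can be counted as active.

The proof of Lemma 1 then applies with $m=1$ and with $n_0$ beyond the end of the initialization. The proof of Theorem 1(a) applies once $G_n$ is intersected with the event that the initialization has ended by time $n$. With this initialization, Theorem 1(a) holds for all output distributions with distinct means and finite positive variances.

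## 7 CONCLUSIONS

For a fixed number of systems with distinct means and finite variances, the bound of Zheng and Calvin holds for a well-defined algorithm exactly when the best system's output has no atoms. The proof consists of two comparisons of indices along a sample path and one use of Kolmogorov's inequality. Under the same conditions, it shows that the error is of order $n^{-1/2}$ in probability, with no logarithmic loss.
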